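# A quadratic lower bound for global alignment kernels on binary time series

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when the quadratic recursion for the global alignment kernel $K$ can be improved, for any fixed local kernel $k$ with positive, efficiently computable values on a finite state space. The answer depends on the matrix $k/(1+k)$, which also governs positive definiteness. If this matrix has rank one, $\log K$ can be computed to high accuracy in near-linear time. In every other case, assuming the Orthogonal Vectors Hypothesis, estimating $\log K$ within one unit takes time $n^{2-o(1)}$, even when each series takes only two values. This covers the Gaussian local kernel of any fixed width. Since Dynamic Time Warping on binary series takes linear time, the sum over alignments is then strictly harder than the maximum.

## 1 Introduction

The global alignment kernel of Cuturi, Vert, Birkenes and Matsui [1] replaces the best alignment used in Dynamic Time Warping (DTW) by a sum $K$ over all alignments, weighted through a local kernel $k$. Two theorems support this choice. The first gives positive definiteness of $K$ when $\chi=k/(1+k)$ is positive definite, a condition that Tanaka has shown to be necessary, as reported in [3]. The second evaluates $K$ by a quadratic recursion, so that summing appears to cost no more than maximizing. We ask how far this second result can be improved. We measure accuracy on $\log K$, which is the quantity used in the experiments of [1] and, up to sign and scale, the soft-DTW loss of [2].

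Conditional quadratic lower bounds are known for DTW [4, 5]. They hold on three letters [6], and have been extended to small distances and to approximation [7, 8]. Such bounds pass to a soft maximum if the costs are scaled up until the number of alignments no longer matters, as is done in [9] for subsequence indexing. That transfer makes the local kernel depend on the length of the input. It also gives nothing on two letters, where DTW can be computed in linear time [10].

We prove a dichotomy for every fixed, efficiently computable $k>0$ on a finite state space. If $\chi$ has rank one, near-linear time suffices. Otherwise, under the Orthogonal Vectors Hypothesis and for every $0\le\gamma<1/2$, approximating $\log K$ within $n^\gamma$ on two-valued series of total length $n$ requires time $n^{2-2\gamma-o(1)}$.

From [4, 5] we borrow the plan of sliding one list of vectors along two copies of another. At a fixed temperature this plan meets two obstacles. Small errors in the weights of the gadgets add up along the series and hide the effect of a single orthogonal pair. Moreover, entropy favors some shifts exponentially over others. We remove the first obstacle by storing the vectors in small variations of run lengths, for which the weights factorize almost exactly. We remove the second by tuning the series, one letter at a time, until all shifts have comparable weight. Section 2 contains the algorithm and the lower bound, and Section 3 applies them to the usual local kernels.

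## 2 The Cost of Alignment Kernels

Let $\mathcal X$ be a finite set and $k:\mathcal X\times\mathcal X\to(0,\infty)$. We assume neither symmetry nor positive definiteness. An alignment of two nonempty series $\mathbf x,\mathbf y$ is a path of cells from $(1,1)$ to $(|\mathbf x|,|\mathbf y|)$ with steps $(1,0)$, $(0,1)$ and $(1,1)$. We write

$$K(\mathbf x,\mathbf y)=\sum_{\pi}\prod_{(i,j)\in\pi}k(x_i,y_j),\qquad \chi=\frac{k}{1+k},\qquad n=|\mathbf x|+|\mathbf y|,$$

where $\pi$ runs over all alignments and the quotient is entrywise.

The kernel $k$ is fixed, and each of its values can be computed to $b$ bits in time polynomial in $b$. Implied constants depend only on $k$, and running times refer to the word RAM. The recursion of [1] uses no subtraction, so in floating-point arithmetic it yields $\log K$ to any inverse-polynomial accuracy in time $n^2\log^{O(1)}n$.

### 2.1 The rank-one case

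**Theorem 1** *If $\chi$ has rank one and $0<\varepsilon<1/2$, then $K(\mathbf x,\mathbf y)$ can be computed with relative error $\varepsilon$ by $O(n+\log(1/\varepsilon))$ operations on floating-point numbers of $O(\log(n/\varepsilon))$ bits.*

*Proof.* Since $0<\chi<1$, we can write $\chi(c,c')=u(c)v(c')$ with $0<u,v<1$. Following [1], expand each factor $k$ as $\chi+\chi^2+\cdots$. An alignment with a positive multiplicity on each cell is the same thing as a way of repeating the letters of $\mathbf x$ and of $\mathbf y$ to reach a common length $t$. Hence $K=\sum_tA_tB_t$, where

$$\sum_tA_tz^t=\prod_i\frac{u(x_i)z}{1-u(x_i)z},\qquad \sum_tB_tz^t=\prod_j\frac{v(y_j)z}{1-v(y_j)z}.$$

Evaluating at a fixed $z>1$ below all the poles gives $A_tB_t\le e^{O(n)}z^{-2t}$, while a single alignment gives $K\ge e^{-O(n)}$. The first $O(n+\log(1/\varepsilon))$ terms therefore suffice.

Let $n_c$ be the number of occurrences of $c$ in $\mathbf x$, and write $A_{|\mathbf x|+t}=h_t\prod_iu(x_i)$. Logarithmic differentiation gives Newton's identities in the form

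$$h_0=1,\quad r_{c,0}=0,\quad r_{c,t}=u(c)(h_{t-1}+r_{c,t-1}),\quad h_t=\frac1t\sum_{c\in\mathcal X}n_cr_{c,t}.$$

Each step takes $O(1)$ operations. As there is no subtraction, it adds $O(1)$ rounding units to the relative error. The $B_t$ are computed in the same way. ■

### 2.2 The kernel as the law of a killed walk

For the rest of Section 2, suppose that $\chi$ has a nonzero $2\times2$ minor. The series $\mathbf x$ will take its values in the two rows of that minor, and $\mathbf y$ in its two columns. Name each pair $0,1$, in such an order that $\chi_{00}\chi_{11}>\chi_{01}\chi_{10}$. A cell $(i,j)$ is *white* if $x_i=y_j$ and *black* otherwise.

There are positive numbers $p_0,p_1,q_0,q_1$ such that

$$\chi_{cc}(1+p_c)(1+q_c)=1,\qquad \chi_{cc'}(1+p_c)(1+q_{c'})<1\quad(c\ne c').\tag{1}$$

Indeed, the equalities define $q_c>0$ whenever $1<1+p_c<1/\chi_{cc}$. This lets the ratio $(1+p_0)/(1+p_1)$ take any value in $(\chi_{11},1/\chi_{00})$. The inequalities ask that it lie in $(\chi_{10}/\chi_{00},\chi_{11}/\chi_{01})$. The two intervals meet, because both left endpoints are smaller than both right endpoints. We take $p_0,p_1$ rational.

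In the manner of a pair hidden Markov model [12], consider a walk that leaves a cell with letters $(c,c')$ by the steps $(1,0)$, $(0,1)$, $(1,1)$ with respective probabilities

$$k_{cc'}p_c,\qquad k_{cc'}q_{c'},\qquad k_{cc'}p_cq_{c'},$$

and is killed otherwise. By (1), these probabilities sum to $1$ on white cells and to at most $1-\delta$ on black cells, for a constant $\delta>0$. The probability that the walk started at $(1,1)$ first leaves the grid at $(|\mathbf x|+1,|\mathbf y|+1)$ is

$$Z(\mathbf x,\mathbf y)=K(\mathbf x,\mathbf y)\prod_ip_{x_i}\prod_jq_{y_j}.\tag{2}$$

We write $P(z,z')$ for the probability that the walk started at the cell $z$ visits $z'$. A single path shows that $P(z,z')\ge e^{-O(\|z'-z\|_1)}$ whenever $z\le z'$ coordinatewise.

To treat constant series, put

$$g_{cc'}(\theta)=\log\frac{k_{cc'}q_{c'}(1+p_ce^\theta)}{1-k_{cc'}p_ce^\theta}.$$

We have $g_{cc}(0)=0$, and $g_{cc'}(0)<0$ for $c'\ne c$. The function $g_{c0}+g_{c1}$ increases to $+\infty$ on its domain, so it vanishes at some $\theta_c>0$. Thus

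$$g_{cc}(\theta_c)=\eta_c,\qquad g_{c,1-c}(\theta_c)=-\eta_c,\qquad\text{with }\eta_c>0.$$

Fix a compact interval $J_c$ in that domain, with rational endpoints and with $0$ and $\theta_c$ in its interior.

**Lemma 1** *Let $\mathbf w$ be a binary word of length $m\ge1$, and let $g=\sum_{j}g_{cw_j}$. For $\theta\in J_c$ and $M\ge1$,*

$$Z(c^M,\mathbf w)=\frac{p_ce^\theta}{1+p_ce^\theta}\,e^{g(\theta)-M\theta}\left[\frac{e^{-(M-g'(\theta))^2/(2g''(\theta))}}{\sqrt{2\pi g''(\theta)}}+O(1/m)\right],$$

*where the bracket is at most $1$ and $g''(\theta)=\Theta(m)$.*

*Proof.* While it reads $w_j$, the walk makes some steps $(1,0)$ and then one step $(0,1)$ or $(1,1)$. Weighting each advance in $\mathbf x$ by $e^\theta$ gives these moves total weight $e^{g_{cw_j}(\theta)}$. After normalization, the advance is the sum of a geometric variable and an independent Bernoulli variable, with parameters in a compact subset of $(0,1)$. Its mean and variance are $g_{cw_j}'(\theta)$ and $g_{cw_j}''(\theta)$.

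The final step must be diagonal. This produces the first factor and sets the last Bernoulli variable to $1$. The bracket is then the probability that the $m$ independent advances add up to $M$.

The estimate is the local limit theorem [13, Chapter VII], whose proof is short here. The advances have bounded third moments, and their characteristic functions have modulus at most $e^{-\Omega(t^2)}$ on $[-\pi,\pi]$. By telescoping, the characteristic function of the centered sum differs there from the Gaussian one by $O(m|t|^3e^{-\Omega(mt^2)})$. Fourier inversion gives an error $O(1/m)$. Fixing one Bernoulli variable changes the mean and the variance by $O(1)$, and hence the Gaussian density by $O(1/m)$. ■

### 2.3 Encoding vectors in run lengths

An instance of Orthogonal Vectors (OV) consists of vectors $a^1,\dots,a^N$ and $b^1,\dots,b^N$ in $\{0,1\}^d$. It is *positive* if $\langle a^i,b^j\rangle=0$ for some $i,j$, and *negative* otherwise. Let

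$$Q=d+3+\lceil\log_2N\rceil,$$

let $R$ be an integer with $Q^{10}\le R\le N$, and set

$$r=Q^2,\qquad L=Q^8,\qquad T=NR,\qquad H=TQ^{19}.$$

We assume throughout that $N$, and therefore $Q$, exceeds a constant depending on $k$. The notation $[u]$ stands for an integer within distance $1$ of $u$, chosen once and for all.

**Units.** Put $\nu_c=g_{cc}'(0)>0$ and $\ell(\lambda)=L+\lambda\sqrt L$. For $\lambda,\mu\in\{-2,\dots,3\}$, the $\mathbf x$-unit with *label* $\lambda$ and the $\mathbf y$-unit with label $\mu$ are the words

$$1^{[\nu_1\ell(\lambda)]}\,0^{[\nu_0\ell(\lambda)]}\qquad\text{and}\qquad 1^{\ell(\mu)}\,0^{\ell(\mu)}.$$

Those with label $0$ are called *plain*. For a sign $t=\pm1$ we also use the *tuning unit* $1^{L-t}0^L$. It counts as a $\mathbf y$-unit with label $0$, and we denote it by $0_t$.

**Blocks.** A block is a concatenation of $2Q$ units, divided into two halves of $Q$ units. The $\mathbf x$-block of a vector $a$, and the $\mathbf y$-block of a vector $b$ with sign $t$, have the labels

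$$\begin{aligned}
&(1,-2a_1,\dots,-2a_d,0,\dots,0\ \mid\ 0,\dots,0),\\
&(2,0,\dots,0\ \mid\ 3,b_1,\dots,b_d,0_t,0,\dots,0).
\end{aligned}$$

Every half ends with at least $Q-d-2=\lceil\log_2N\rceil+1$ plain units. A block has length $O(Q^9)$. In a $\mathbf y$-block, the number of zeros minus the number of ones is $t$.

**Series.** For $1\le i\le T$, let $X_i$ be the block of $a^{\lceil i/R\rceil}$, and let $Y_i=Y_{i+T}$ be the block of $b^{\lceil i/R\rceil}$ with a sign $t_i$ to be chosen in Section 2.6. Define

$$\mathbf x=0^{M_0}\,X_1\cdots X_T\,1^{M_1},\qquad \mathbf y=0^{H}\,Y_1\cdots Y_{2T}\,1^{H'},$$

where $M_c=[Hg_{cc}'(\theta_c)]$ and $H'=H+t_1+\dots+t_T$. Then $n=O(TQ^{19})$ and $\log n=O(Q)$. Every run, that is every maximal constant factor, is longer than $2r$. The estimates below are uniform in the signs.

### 2.4 Factorization along a diagonal

A run of $\mathbf x$ and a run of $\mathbf y$ span a *rectangle*, and the rectangles form a checkerboard. The *successor* of a rectangle is spanned by the next run of each series.

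Call a path *tight* if it does not contain $r$ consecutive black cells. Between two successive white cells of a tight path, each series advances by at most one run. Since both cells are white, either both series advance or neither does. A tight path therefore visits a chain of white rectangles, each the successor of the previous one. It enters every rectangle of the chain after the first at an offset from the initial corner that lies in

$$\Xi=\{(i,j)\in\{0,\dots,r-1\}^2:ij=0\}.$$

Let $W$ be a white rectangle with letter $c$, whose runs belong to units with labels $\lambda$ and $\mu$. For $\xi,\xi'\in\Xi$, let $U_W(\xi,\xi')$ be the probability that the walk started at offset $\xi$ in $W$ leaves $W$, meets fewer than $r$ black cells, and then enters the successor of $W$ at offset $\xi'$.

The last cell of such a path in $W$ lies at an offset $\zeta\in\{0,\dots,r-1\}^2$ before the final corner. The probability $C_c(\zeta,\xi')$ of the remaining part of the path does not depend on $W$. The part inside $W$ joins opposite corners of a white $i\times j$ grid, where

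$$i=\nu_c\ell(\lambda)+O(r),\qquad j=\ell(\mu)+O(r).$$

Its probability is $Z(c^i,c^j)/(k_{cc}p_cq_c)$. Since $r/\sqrt L=Q^{-2}$, Lemma 1 at $\theta=0$ gives

$$U_W(\xi,\xi')=\frac{A_c}{\sqrt L}\,e^{-\kappa_c(\lambda-\mu)^2+O(Q^{-2})}\sum_\zeta C_c(\zeta,\xi'),$$

with constants $A_c>0$ and $\kappa_c=\nu_c^2/(2g_{cc}''(0))$. Every $\xi'\in\Xi$ can be reached from the final corner through fewer than $r$ black cells, so the last sum is positive. Moreover $C_c(0,0)\ge k_{cc}p_cq_c$ and $\sum_{\zeta,\xi'}C_c(\zeta,\xi')\le r^2$.

Multiplying the matrices of the two rectangles of a pair of units gives a *unit matrix*

$$U(\xi,\xi')=\rho\,e^{-\kappa(\lambda-\mu)^2+O(Q^{-2})}\,\omega(\xi'),\qquad\kappa=\kappa_0+\kappa_1>0.\tag{3}$$

Here $\rho>0$ and the positive probability vector $\omega$ do not depend on the units, and both $|\log\rho|$ and $|\log\omega(0)|$ are $O(\log Q)$. Because $\omega$ sums to one, a product of $m$ unit matrices has entries

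$$\rho^m\exp\Big(-\kappa\sum_{l=1}^m(\lambda_l-\mu_l)^2+O(mQ^{-2})\Big)\,\omega(\xi').\tag{4}$$

When two blocks face each other from their first units, each half contributes a product of $Q$ unit matrices, which we call a *half matrix*. The first half matrix depends only on the $\mathbf x$-block $X_i$, and the second only on the $\mathbf y$-block $Y_j$. Let $\varphi_i$ and $\psi_j$ be the logarithms of their traces. Writing $\|\cdot\|^2$ for the sum of the squared labels of a block, we obtain from (4)

$$\begin{aligned}\varphi_i&=Q\log\rho-\kappa\|X_i\|^2+O(1/Q),\\ \psi_j&=Q\log\rho-\kappa(\|Y_j\|^2-4)+O(1/Q).\end{aligned}\tag{5}$$

Both are $O(Q\log Q)$ in absolute value.

**Lemma 2** *Let $h\ge1$, and let the units of $X_{i+1}\cdots X_{i+h}$ face consecutive units of $\mathbf y$, beginning $o$ units after the start of $Y_{j+1}$, where $0\le o<2Q$. Write the product of the corresponding unit matrices as*

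$$\Pi(\xi,\xi')=\omega(\xi')\exp\Big(\sum_{l=1}^h(\varphi_{i+l}+\psi_{j+l})+\Gamma(\xi,\xi')\Big).$$

*(a) If $o=0$, then $|\Gamma|=O(1)$.*

*(b) If $o\ne0$ and the instance is negative, then $\Gamma\le O(Q)$.*

*(c) If $o=Q$ and the blocks $X_{i+l},Y_{j+l}$ encode orthogonal vectors for all $l$, then $\Gamma\ge\kappa h-O(Q)$.*

*Proof.* Let $I_l$ be the inner product of the labels of $X_{i+l}$ with the labels that they face. The squared labels of all the faced units add up to $\sum_l\|Y_{j+l}\|^2+O(Q)$. Expanding the squares in (4) and subtracting (5) gives

$$\Gamma=2\kappa\sum_{l=1}^h(I_l-2)+O(Q+h/Q).$$

All labels of $\mathbf y$ are nonnegative, and the only positive label of an $\mathbf x$-block is its initial $1$. Hence $I_l\le1$ if $o\notin\{0,Q\}$. If $o=Q$, then $I_l=3-2\langle a,b\rangle$, where $a,b$ are the vectors of the two blocks. Thus $I_l\le1$ in case (b) and $I_l=3$ in case (c). This proves both statements for large $Q$.

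For (a), the error $O(h/Q)$ must be removed. For a positive matrix $A$, put

$$\Delta(A)=\max\log\frac{A(\xi_1,\xi_1')A(\xi_2,\xi_2')}{A(\xi_1,\xi_2')A(\xi_2,\xi_1')}.$$

Birkhoff's theorem [14] states that $\Delta(AA')\le\tanh(\Delta(A)/4)\,\Delta(A')$ for positive matrices. By (3), the matrix $B$ of two plain units satisfies $\Delta(B)\le1$. Therefore

$$\Delta(B^{Q-d-2})\le4^{-\lceil\log_2N\rceil}\le1/T.$$

Taking a column and a rescaled row of $B^{Q-d-2}$ gives positive vectors $u,v$ such that this matrix equals $uv^\top$ up to entrywise factors $e^{\pm1/T}$.

Every half matrix has the form $S_l=D_lB^{Q-d-2}$. It thus equals $D_luv^\top$ up to the same factors, and its trace equals $v^\top D_lu$ up to such a factor. The product $\Pi=S_1\cdots S_{2h}$ has at most $2T$ terms, so

$$\Pi(\xi,\xi')=e^{O(1)}\,S_1(\xi,\xi')\prod_{l=2}^{2h}\operatorname{tr}S_l.$$

Finally, (4) gives $S_1(\xi,\xi')=e^{O(1/Q)}\omega(\xi')\operatorname{tr}S_1$. ■

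### 2.5 Paths that change diagonal

For a cell $z=(i,j)$, let $\alpha(z)$ be the number of $\mathbf x$-blocks that end before position $i$, and $\beta(z)$ the number of $\mathbf y$-blocks that end before position $j$. Set

$$V(z)=\sum_{l\le\alpha(z)}\varphi_l+\sum_{l\le\beta(z)}\psi_l,\qquad D(z,z')=\big|\beta(z')-\beta(z)-\alpha(z')+\alpha(z)\big|.$$

**Lemma 3** *If the instance is negative, then for all cells $z\le z'$,*

$$P(z,z')\le\exp\big(V(z')-V(z)-Q^{3/2}D(z,z')+O(Q^{3/2})\big).\tag{6}$$

*Proof.* We first bound the total probability of the tight paths from $z$ to $z'$ by the right side of (6). Along such a path the two series advance by the same number of runs, up to $O(1)$. Every block has $4Q$ runs, so $D(z,z')=O(1)$ whenever a tight path exists. If $\alpha(z')-\alpha(z)\le3$, then $|V(z')-V(z)|=O(Q\log Q)$ and the trivial bound $1$ suffices.

Otherwise, the chain of white rectangles lies on one of at most two diagonals determined by $z$. Fix one of them. The runs of the blocks $X_{\alpha(z)+3},\dots,X_{\alpha(z')-1}$ belong to rectangles that are neither first nor last in the chain. In particular, they do not face the two outer runs of $\mathbf y$, and these blocks face consecutive units of $\mathbf y$ as in Lemma 2.

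By the Markov property, the probability of following this diagonal is at most $\max_\xi\sum_{\xi'}\Pi(\xi,\xi')$. The sum of the $\varphi$ and $\psi$ in Lemma 2 differs from $V(z')-V(z)$ by $O(1)$ terms, each of size $O(Q\log Q)$. Parts (a) and (b) of that lemma now give the claim.

Next consider the paths from $z$ to $z'$ that consist of exactly $r$ black cells. Their total probability is at most $(1-\delta)^{r-1}$, and along them $\alpha$ and $\beta$ increase by at most one. They therefore satisfy (6) with an additional factor $(1-\delta)^{r-1}$.

Scanning an arbitrary path from its start cuts it into $h$ such black pieces and $h+1$ tight pieces, for some $h\ge0$, with consecutive pieces sharing an endpoint. There are at most $n^{4h}$ choices of cutting cells. The increments of $V$ telescope, and $D$ satisfies the triangle inequality. Hence $P(z,z')$ is at most the right side of (6) multiplied by

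$$\sum_{h\ge0}\Big(n^4\,e^{O(Q^{3/2})}(1-\delta)^{r-1}\Big)^h.$$

Since $r=Q^2$ and $\log n=O(Q)$, this sum is at most $2$. ■

### 2.6 Balancing the shifts

The first and last runs of $\mathbf x$ absorb a prefix and a suffix of $\mathbf y$, and so select the shift between the two lists. We choose the signs to make their joint weight almost independent of that shift. For a word $\mathbf w$, put

$$\Psi_c(\mathbf w)=\min_{\theta\in J_c}\Big(\sum_jg_{cw_j}(\theta)-M_c\theta\Big).$$

This depends only on the letter counts of $\mathbf w$, and adding a letter changes it by $O(1)$. By Lemma 1, every nonempty $\mathbf w$ satisfies

$$\log Z(c^{M_c},\mathbf w)\le\Psi_c(\mathbf w).\tag{7}$$

For $0\le j\le2T$, define

$$\mathbf w_0^j=0^HY_1\cdots Y_j,\qquad \mathbf w_1^j=Y_{j+1}\cdots Y_{2T}1^{H'},\qquad E_c(j)=\Psi_c(\mathbf w_c^j).$$

**Lemma 4** *Statements (a), (b) and (c) hold for any signs.*

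*(a) $\log Z(c^{M_c},\mathbf w_c^j)\ge E_c(j)-O(Q)$.*

*(b) $E_c(j)-E_c(j-1)=\eta_ct_j+O(1/Q)$ for $1\le j\le 2T$, where $t_{j+T}=t_j$.*

*(c) For every cell $z=(i,j)$,*

$$\Psi_0(y_1\cdots y_{j-1})\le E_0(\beta(z))+O(Q^9),\qquad \Psi_1(y_j\cdots y_{|\mathbf y|})\le E_1(\beta(z))+O(Q^9).$$

*(d) In time $TQ^{O(1)}$ one can choose signs for which $E(s)=E_0(s)+E_1(s+T)$ satisfies $|E(s)-E(0)|=O(1)$ for all $0\le s\le T$.*

*Proof.* The word $\mathbf w_c^j$ contains $H+O(TQ^9)$ letters $c$ and $O(TQ^9)$ other letters. By the choice of $M_c$, the function minimized in $\Psi_c(\mathbf w_c^j)$ has derivative $O(TQ^9)$ at $\theta_c$. Its second derivative is $\Theta(H)$ throughout $J_c$. Its minimizer is therefore interior and equals $\theta_c+O(Q^{-10})$. At that point the bracket of Lemma 1 is $\Theta(H^{-1/2})$, which proves (a).

Let $\mathbf w$ be any word. Let $m_+$ be its number of letters $c$ minus that of $\mathbf w_c^j$, and let $m_-$ be the same difference for the other letter. Using the minimizer for $\mathbf w_c^j$ as a trial point gives

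$$\Psi_c(\mathbf w)\le E_c(j)+m_+\big(\eta_c+O(Q^{-10})\big)-m_-\big(\eta_c+O(Q^{-10})\big).\tag{8}$$

Apply (8) in both directions to $\mathbf w_c^{j-1}$ and $\mathbf w_c^j$. They differ by the block $Y_j$, which has $O(Q^9)$ letters and an excess $t_j$ of zeros. This block is added when $c=0$ and removed when $c=1$. Both cases give (b).

In (c), suppose first that position $j$ lies in a block. The word considered then differs from $\mathbf w_c^{\beta(z)}$ by $O(Q^9)$ letters. If $j$ lies in an outer run, the word is obtained from $\mathbf w_c^{\beta(z)}$ by deleting letters $c$ or by adding letters $1-c$. By (8), neither operation increases $\Psi_c$.

For (d), observe that $E(s)$ depends on the signs only through $t_1,\dots,t_s$. This is clear for $E_0(s)$. In $\mathbf w_1^{s+T}$, the contributions of $t_{s+1},\dots,t_T$ to the number of ones cancel against their contributions to $H'$. We can therefore choose the signs in order.

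Estimate $E(s-1)-E(0)$ within $1$. This takes time $Q^{O(1)}$, by one-dimensional convex minimization from the letter counts. Choose $t_s=-1$ if the estimate is positive and $t_s=1$ otherwise. By (b),

$$E(s)-E(s-1)=(\eta_0+\eta_1)t_s+O(1/Q).$$

The steps are bounded, and they point towards $E(0)$ whenever $|E(s-1)-E(0)|>1$. ■

### 2.7 Hardness of the alignment kernel

We first state the reduction, which is unconditional.

**Theorem 2** *Suppose that $\chi$ has a nonzero $2\times2$ minor. There are constants $N_0,C$ and $\kappa>0$ with the following property. Take an OV instance with $N\ge N_0$, let $Q=d+3+\lceil\log_2N\rceil$, and let $R$ be an integer with $Q^{10}\le R\le N$. In time $NRQ^{O(1)}$ one can compute a number $\tau$ and series $\mathbf x,\mathbf y$ of total length $O(NRQ^{19})$, with values in the two rows and the two columns of the minor respectively, such that*

$$\begin{aligned}\log K(\mathbf x,\mathbf y)&\le\tau+CQ^9&&\text{if the instance is negative,}\\ \log K(\mathbf x,\mathbf y)&\ge\tau+\kappa R-CQ^9&&\text{if it is positive.}\end{aligned}$$

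*Proof.* Use the series of Section 2.3 with the signs of Lemma 4(d), and put

$$\tau_0=E(0)+\sum_{l=1}^T(\varphi_l+\psi_l).$$

Each $\varphi_l$ and $\psi_l$ can be computed within $1/T$ in time $Q^{O(1)}$, by subtraction-free dynamic programming on $Q^{O(1)}$ cells. We can thus compute $\tau_0$ within $O(1)$ in the stated time, and likewise the logarithm of the product in (2). It remains to prove the two inequalities for $\log Z$ and $\tau_0$. We use the fact that any $T$ consecutive $\psi_l$ have the same sum.

*Negative instances.* Cut each path at its first cell $z=(M_0+1,j)$ after the first run of $\mathbf x$, and at its first cell $z'$ in the last run of $\mathbf x$. Then $\alpha(z)=0$ and $\alpha(z')=T$. Write $\beta=\beta(z)$, $\beta'=\beta(z')$ and $D=|\beta'-\beta-T|$.

The step into $z$ is $(1,1)$ or $(1,0)$, so the first piece has total probability

$$Z(0^{M_0},y_1\cdots y_{j-1})+Z(0^{M_0},y_1\cdots y_j)/q_{y_j},$$

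where the first term is absent if $j=1$. By (7) and Lemma 4(c), this is at most $\exp(E_0(\beta)+O(Q^9))$. In the same way, the last piece contributes at most $\exp(E_1(\beta')+O(Q^9))$.

Let $s=\min(\beta,T)$. Since $\beta'\le2T$, both $|\beta-s|$ and $|\beta'-s-T|$ are at most $D$. Parts (b) and (d) of Lemma 4 give

$$E_0(\beta)+E_1(\beta')\le E(0)+O(D+1).$$

We also have

$$V(z')-V(z)=\sum_{l=1}^T(\varphi_l+\psi_l)+O(DQ\log Q).$$

The term $-Q^{3/2}D$ in Lemma 3 absorbs both errors that are proportional to $D$. Each pair $(z,z')$ therefore contributes at most $\exp(\tau_0+O(Q^9))$. There are at most $n^2=e^{O(Q)}$ pairs.

*Positive instances.* Since $\mathbf y$ contains its list twice, there are $0\le i\le T-R$ and $0\le s<T$ such that $X_{i+l}$ and $Y_{s+i+l}$ encode orthogonal vectors for $1\le l\le R$. Consider the paths made of the following pieces.

1. Align $0^{M_0}$ with $\mathbf w_0^s$.
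2. Cross $X_1\cdots X_i$ against $Y_{s+1}\cdots Y_{s+i}$ with offset $0$.
3. Move to the cell formed by the start of $X_{i+2}$ and the start of the second half of $Y_{s+i+2}$.
4. Cross $X_{i+2}\cdots X_{i+R-1}$ with offset $Q$.
5. Move to the cell just after the ends of $X_{i+R}$ and $Y_{s+i+R}$.
6. Cross the remaining $\mathbf x$-blocks with offset $0$.
7. Align $1^{M_1}$ with $\mathbf w_1^{s+T}$.

By Lemma 4(a) and (d), pieces 1 and 7 together contribute at least $\exp(E(0)-O(Q))$. Pieces 3 and 5 advance in both coordinates over a distance $O(Q^9)$, and contribute at least $\exp(-O(Q^9))$.

Each of the pieces 2, 4 and 6, if nonempty, contributes at least the entry $\Pi(0,0)$ of its matrix. Apply Lemma 2(a) to pieces 2 and 6, and Lemma 2(c) to piece 4. These account for every term $\varphi_l$ and $\psi_{s+l}$ with $1\le l\le T$, except for four terms of size $O(Q\log Q)$. Hence $\log Z\ge\tau_0+\kappa(R-2)-O(Q^9)$. ■

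The Orthogonal Vectors Hypothesis (OVH) asserts that for every $\varepsilon>0$ there is a constant $C'$ such that no bounded-error randomized algorithm solves OV in dimension $\lceil C'\log N\rceil$ in time $O(N^{2-\varepsilon})$. It follows from the randomized Strong Exponential Time Hypothesis [11].

**Theorem 3** *Assume OVH, and let $\chi$ have rank at least two. For $0\le\gamma<1/2$ and $\varepsilon>0$, no bounded-error randomized algorithm approximates $\log K(\mathbf x,\mathbf y)$ within additive error $n^\gamma$ in time $O(n^{2-2\gamma-\varepsilon})$. This remains true when $\mathbf x$ and $\mathbf y$ are restricted to the rows and the columns of any one nonzero $2\times2$ minor of $\chi$.*

*Proof.* For $d=\lceil C'\log N\rceil$, apply Theorem 2 with

$$R=\lceil N^{\gamma/(1-\gamma)}Q^{40}\rceil,$$

which is at most $N$ for large $N$. Since $R^{1-\gamma}\ge N^\gamma Q^{20}$ and $n=O(NRQ^{19})$, both $n^\gamma$ and $Q^9$ are $o(R)$. One approximation of $\log K$ therefore decides the instance.

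The length $n$ and the time of the reduction are at most $N^{1/(1-\gamma)}Q^{O(1)}$. The supposed algorithm would solve OV in time

$$\big(N^{1/(1-\gamma)}+N^{2-\varepsilon/(1-\gamma)}\big)Q^{O(1)}.$$

Both exponents are below $2$ and independent of $C'$, which contradicts OVH. ■

## 3 Usual Local Kernels

Suppose that $k$ is symmetric. If all principal $2\times2$ minors of $\chi$ vanish, then $\chi(c,c')=\sqrt{\chi(c,c)\chi(c',c')}$, so $\chi$ has rank one. Thus either Theorem 1 applies, or Theorem 3 applies with the same two letters in both series.

The second alternative holds as soon as two states satisfy $k(c,c)=k(c',c')\ne k(c,c')$. This covers the three local kernels mentioned in [1], namely the Gaussian $G$, its exponential $e^G$, and $G/(2-G)$, for any fixed rational width and any two distinct rational points. Under OVH, the exponent $2$ in the recursion of [1] is optimal for each of them. For the Gaussian on two points, the logarithm of the largest term of $K$ is a constant multiple of the binary DTW distance, and is computable in linear time [10]. The quadratic cost then comes entirely from the summation.

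The rank of $k$ itself does not decide the matter. If $k(c,c')=f(c)f(c')$ with $f>0$ and $f(0)\ne f(1)$, the entrywise reciprocal $1/\chi=1+1/k$ has the nonzero minor $(1/f(0)-1/f(1))^2$. A positive matrix has rank one exactly when its entrywise reciprocal does, so this rank-one local kernel falls under Theorem 3.

These lower bounds are asymptotic and worst-case, and the logarithmic factors of the construction are large. They concern the relative accuracy of $K$ for a fixed local kernel, on series whose lengths may differ. They do not address widths that grow with $n$, or the absolute accuracy of the normalized kernel.
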